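# BEST-OF-BOTH-WORLDS GUARANTEES FOR DELAYED REINFORCEMENT LEARNING IN UNKNOWN MIXING MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider reinforcement learning without resets in a Markov decision process with $S$ states, $A$ actions and unknown transitions. Only the losses incurred are observed, and they arrive up to $d$ rounds late. We assume that every stationary policy mixes within $\tau$ steps, and that $\tau$, $d$ and the horizon $T$ are known. We give one algorithm with two guarantees. Against an oblivious adversary, its regret is $\widetilde O(S^2A\sqrt{\tau T}+S^2Ad)+O(\sqrt{dT\log(SA)})$. For i.i.d. losses with a unique optimal stationary distribution and policy gap $\Delta$, its regret is $O\big(\frac{\tau S^4A^2\log T}{\Delta}\log\frac{\tau SA}{\Delta}+SAd\big)$. The stochastic cost of delay is thus independent of the horizon, the gap and the mixing time. To our knowledge, this is the first best-of-both-worlds guarantee with unknown transitions and no resets, even for $d=0$. The leading terms are optimal in $T$, $\tau$ and $\Delta$ up to logarithmic factors; we make no such claim for $S$ and $A$. The main tool is a betting scheme that audits an optimistic planner, with stakes measured in time.

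## 1 INTRODUCTION

A decision can have late consequences in two ways. Its loss may be reported late, and it may move the system to a state that affects later losses. Multi-armed bandits have only the first kind of lateness. For them, Best-Of-Both-Worlds (BOBW) algorithms achieve logarithmic regret on stochastic losses and square-root regret on adversarial losses without being told which they face (Masoudian et al., 2022). The cost of delay can even be made additive in the stochastic case (Schlisselberg et al., 2025; Anonymous, 2027).

Anonymous (2027) obtain this by tracking a signed cumulative drift, so that the learner turns conservative only when the data call for it. They ask whether their principle reaches beyond bandits. We show that guarantees of this form hold when both kinds of lateness are present, the dynamics are unknown, and the system is never reset.

The setting is as follows. There are $S$ states, $A\ge2$ actions, $K=SA$ state–action pairs, and an unknown transition kernel $P$. In round $t=1,\dots,T$, the learner sees the state $s_t$ and picks an action $a_t$. With $x_t=(s_t,a_t)$, it incurs the loss $\ell_t(x_t)\in[0,1]$ and moves to $s_{t+1}\sim P(\cdot|x_t)$. The pair $(t,\ell_t(x_t))$ is reported by the end of round $t+d$. Delays are otherwise arbitrary. The regret is

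$$\mathcal R_T=\sup_\pi\ \mathbb E\Big[\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x_t^\pi)\big)\Big],$$

where $\pi$ ranges over stationary, possibly randomized, policies and $(x^\pi_t)$ is the trajectory of $\pi$ from $s_1$.

**Assumption 1 (Mixing).** For every stationary policy and every two starting states, the laws of the state after $\tau$ steps are within total variation distance $1/2$.

Each policy $\pi$ then has a unique stationary state–action distribution $p^\pi$. States may be transient or arbitrarily rare. Some assumption of this kind is needed, since communicating MDPs can force regret $\widetilde\Omega(T^{2/3})$ (Dekel et al., 2014).

In the *adversarial setting*, the vectors $\ell_t$ are fixed in advance. In the *stochastic setting*, they are i.i.d. with mean $\mu$ and independent of the transitions. The gap of $\pi$ is then $\langle p^\pi,\mu\rangle-g^\star$, where $g^\star=\min_\pi\langle p^\pi,\mu\rangle$. Let $\Delta$ be the smallest positive gap of a deterministic policy, or $1$ if there is none. Our logarithmic bound uses the analogue of a unique best arm.

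**Assumption 2 (Unique optimum).** All deterministic policies with gap zero have the same stationary state–action distribution.

Our contribution is an algorithm, Audited Optimism, that takes $T$, $\tau$ and $d$ as input. Under Assumption 1, and hiding polynomial factors in $S$ and $A$, its adversarial regret is

$$\mathcal R_T=\widetilde O\big(\sqrt{\tau T}+\sqrt{dT}\big).$$

In the stochastic setting with Assumption 2, its regret is also

$$\mathcal R_T=O\Big(\frac{\tau\log T}{\Delta}\log\frac{2\tau}{\Delta}+d\Big).$$

Thus the delay adds to the gap-dependent term, while the mixing time multiplies it. Section 4 shows that this multiplication is unavoidable.

Table 1 lists the closest results. The BOBW guarantees for unknown transitions that we know of are episodic (Jin et al., 2021; Dann et al., 2023; Chen et al., 2026), and that of Jin et al. (2021) has stochastic regret of order $\log^2T$. Without resets, Jaksch et al. (2010) obtain logarithmic regret but no adversarial guarantee. Neu et al. (2014) and Dai et al. (2022) handle adversarial losses with known transitions. Neu et al. (2014) also require all stationary state probabilities to be bounded below.

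**Table 1:** Dependence on $T$ and on a constant delay $d\le T$. The last column omits logarithms.

| Paper | Problem | Transitions | Stochastic | Adversarial |
|---|---|---|---|---|
| Schlisselberg et al. (2025); Anonymous (2027) | bandits, delay | – | $\log T+d$ | $\sqrt T+\sqrt{dT}$ |
| Jin et al. (2021) | episodic | unknown | $\log^2T$ | $\sqrt T$ |
| Jaksch et al. (2010) | no resets, communicating | unknown | $\log T$ | – |
| Neu et al. (2014) | no resets, mixing | known | – | $\sqrt T$ |
| Dai et al. (2022) | no resets, communicating | known | – | $T^{2/3}$ |
| **This work** | no resets, mixing, delay | unknown | $\log T+d$ | $\sqrt T+\sqrt{dT}$ |

The main obstacle is that logarithmic regret allows a bad pair to be visited only at a rate of about $1/t$. Importance weighting needs this rate to good relative accuracy. Here the rate depends on unknown transitions, and also on the current state, which is correlated with everything the learner has seen.

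We avoid these weights for as long as the losses look stochastic. An optimistic planner relies on claims of the form "the loss of $x$ averages at least $\underline c(x)$". Bettors audit each claim. A bettor stakes a stretch of time proportional to its wealth, inspects one random interval in that stretch, and is paid by how far the observed loss exceeds the claim. On stochastic losses, wealth grows geometrically, so logarithmically many inspections suffice. On arbitrary losses, wealth accounts in expectation for the error of the claim. If a bettor is ruined, the learner switches to a conservative algorithm. As in Anonymous (2027), signed running sums decide when caution is needed, although here they trigger a switch instead of tuning a regularizer.

Section 2 gives the algorithm and the main result, Section 3 the analysis, and Section 4 a lower bound. Section 5 discusses limitations.

**Further Related Work** Testing and then switching goes back to Bubeck & Slivkins (2012). Auer & Chiang (2016) adapt the sampling rate of rejected arms, and Schlisselberg et al. (2025) extend this to delays. Our audits descend from these tests and use proportional betting (Kelly, 1956; Shafer, 2021). Alternating between copies to absorb delay is due to Weinberger & Ordentlich (2002).

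Our planner follows Jaksch et al. (2010), with the occupancy polytopes of Rosenberg & Mansour (2019) and a total-variance argument in the style of Azar et al. (2017). Additive delay terms for optimistic algorithms appear in Joulani et al. (2013) and Howson et al. (2023).

Adversarial mixing MDPs were introduced by Even-Dar et al. (2009). Our conservative algorithm builds on mirror descent over occupancy measures (Dick et al., 2014), policies fixed ahead of time (Neu et al., 2014), and inflated importance weights (Neu, 2015; Jin et al., 2020). For episodic adversarial MDPs, see Jin et al. (2022) on delays and Zhang (2026) on minimax rates.

**Notation** We write $\mathrm{TV}$ for total variation distance and $H^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. Let $Ph(x)=\sum_sP(s|x)h(s)$. Set

$$\iota=8\log T,\qquad \Gamma=\tau S^4A^2=\tau S^2K^2,\qquad C_0=20000 .$$

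The letter $C$ denotes absolute constants. We assume $T\ge\Gamma$, since otherwise our upper bounds are trivial. The history includes all past loss vectors, reported or not.

## 2 ALGORITHM

**Estimates.** At the start of round $t$, let $N(x)$ count the earlier visits to $x$, and let $N^{\rm obs}(x)$ count the visits before round $t-d$. Both counts are rounded down to a power of two, or are zero. Let $\widehat P(\cdot|x)$ be the empirical successor distribution of the first $N(x)$ visits, and $\hat\mu(x)$ the mean loss of the first $N^{\rm obs}(x)$ visits. Put

$$\zeta(x)=\min\{1,S\iota/N(x)\},\qquad r(x)=\min\Big\{1,\sqrt{\iota/N^{\rm obs}(x)}\Big\}.$$

A kernel $P'$ is *plausible* if $|\sqrt{P'(s|x)}-\sqrt{\widehat P(s|x)}|\le\sqrt{\iota/N(x)}$ for all $s$ and all visited $x$. A *leaky model* is a kernel

$$\widetilde P(s|x)=(1-\zeta(x))P'(s|x)+\zeta(x)/S$$

with $P'$ plausible. The leak stops a model from keeping its mass in an unexplored region that the true chain never enters.

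Let $\mathcal Q$ be the set of stationary state–action distributions of all policies in all leaky models. It is described by linear constraints on the variables $q(x)P'(s|x)$. Each $q\in\mathcal Q$ gives every state positive mass, so it defines a policy $\pi_q(a|s)\propto q(s,a)$. Write

$$p_q=p^{\pi_q},\qquad z(q)=\langle q,\zeta\rangle,\qquad\rho(q)=12\sqrt{\tau z(q)} .$$

**Planning.** The planner keeps lower bounds $\underline c$, upper bounds $\bar c$ and widths $w$, initially equal to $0$, $1$ and $1$ in every coordinate. A subscript $t$ denotes their values in round $t$.

> **Procedure Plan.** Repeat:
>
> 1. Let $q$ minimize $\langle q,\underline c-2\tau\zeta\rangle$ over $\mathcal Q$, with $\pi_q$ deterministic.
> 2. Set $\omega=\langle q,w\rangle$ and $\varepsilon=7\sqrt K\rho(q)+K\sqrt{\tau/T}$. If $\omega\le\varepsilon+4\langle q,r\rangle$, return $q$ as the *plan*.
> 3. Choose $x$ with $w(x)\ge2r(x)$ and $q(x)w(x)\ge\frac\omega4\big(1/K+\sqrt{q(x)/K}\big)$.
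> 4. Halve $w(x)$. Then set $\underline c(x)\leftarrow\max\{\underline c(x),\hat\mu(x)-2w(x)\}$ and $\bar c(x)\leftarrow\min\{\bar c(x),\hat\mu(x)+w(x)\}$. This makes a new *claim* on $x$, with *witness* $q$, which replaces the old one.

To find a deterministic minimizer, fix an optimal model and take an optimal vertex of its occupancy polytope. The pair in step 3 exists, since otherwise summing over $x$ gives $\omega\le2\langle q,r\rangle+\omega/2$. As $r\ge T^{-1/2}$, each pair receives at most $\log_2T$ claims.

The *probe length* $n$ of a claim is the least power of two that is at least $C_0\tau/(q(x)w(x))$, where $w(x)$ is the halved width. Steps 2 and 3 give

$$q(x)w(x)\ge\frac{\omega}{8K},\qquad q(x)w(x)^2\ge\frac{\omega^2}{64K},\qquad n\le\frac{16C_0K\tau}{\omega}\le16C_0\sqrt{\tau T}.\tag{1}$$

A *probe* runs the witness policy for $n$ rounds. Suppose it visits $x$ exactly $M$ times, with mean loss $\hat y$ (zero if $M=0$). Its score is

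$$Y=\hat y-\frac{128\tau}{M+64\tau}\in[-2,1].$$

**Audits.** Let $F_0$ be the least power of two that is at least $d+16C_0\sqrt{\tau T}$. Time is cut into *frames* of $F=2KF_0$ rounds, each made of $2K$ slots of length $F_0$. In each frame, an independent uniformly random injection assigns one slot to each pair.

A claim with $\underline c(x)>0$ is audited from the next frame start until it is replaced. Two bettors, each with initial wealth zero, take turns. A bettor with wealth $G$ stakes the next

$$k=\lfloor\max\{1,G/80\}\rfloor$$

frames, called its *window*. It picks one of these frames uniformly, cuts the slot of $x$ in that frame into intervals of length $n$, and schedules a probe in a uniformly chosen interval. The other bettor's turn comes when the window ends. At its own next turn, the first bettor knows the score, because $F\ge d$. It then settles the bet:

$$G\leftarrow G+k\,(Y-\underline c(x)).$$

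Replacing a claim cancels its audit and any scheduled probe.

> **Algorithm 1: Audited Optimism.** In each round $t$ not covered by a probe already under way:
>
> 1. Call Plan if $t=1$, or if $N$ or $N^{\rm obs}$ has changed since the last call.
> 2. If a frame starts, settle the bettors whose turn has come. Raise the *alarm* if one has wealth below $-320\iota$, or if $\sum_{i<t-d}(\ell_i(x_i)-\bar c_i(x_i))>\sqrt{T\iota}$. After an alarm, run Fallback for all remaining rounds. Otherwise let these bettors bet, and then draw the slots.
> 3. If a probe is scheduled to start, run it to completion. Otherwise follow the plan for one round.

**Fallback.** Use blocks of $L=d+K\tau+B$ rounds, where $B=2\tau\lceil\log_2T\rceil$. Let $\eta=\sqrt{L\log K/T}$, let $v_0$ be uniform on pairs, and let $\hat\ell_{-1}=\hat\ell_0=0$. The decision for block $j$ is made $B$ rounds before that block starts, or immediately if $j=1$. Using the estimates at that time, solve

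$$(v_j,q_j)\in\arg\min\big\{\eta\langle v,\hat\ell_{j-2}\rangle+\mathrm{KL}(v,v_{j-1}):\ v\text{ a distribution},\ q\in\mathcal Q,\ \mathrm{TV}(v,q)\le2\tau z(q)\big\}.$$

Play $\pi_{q_j}$ in block $j$. Put $\rho_j=\rho(q_j)$ and $\chi_1=1$. For $j>1$, put $\chi_j=\min\{1,\ 1/T+4\rho_{j-1}+4\rho_j+\mathrm{TV}(v_{j-1},v_j)\}$. Define

$$\xi_j(x)=|v_j(x)-q_j(x)|+2\rho_j\sqrt{q_j(x)}+\rho_j^2+\frac{2\tau\chi_j}L,$$

$$\hat\ell_j(x)=\frac{\frac1L\sum_{t\in\text{block }j}\ell_t(x)\mathbf 1\{x_t=x\}-\xi_j(x)}{v_j(x)+\xi_j(x)}.$$

All optimization steps are linear or convex programs of size polynomial in $S$ and $A$.

**Theorem 1 (Main Result).** *Under Assumption 1, for $T\ge2$, Algorithm 1 satisfies the following. In the stochastic setting with Assumption 2,*

$$\mathcal R_T=O\Big(\frac{\tau S^4A^2\log T}{\Delta}\log\frac{\tau SA}\Delta+SAd\Big).\tag{2}$$

*In the adversarial setting,*

$$\mathcal R_T=O\Big(S^2A\big(\sqrt{\tau T}+d\big)\log^2T+\sqrt{dT\log(SA)}\Big).\tag{3}$$

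*In the stochastic setting, with or without Assumption 2,*

$$\mathcal R_T=O\big(S^2A\sqrt{\tau T}\log^2T+SAd\big).\tag{4}$$

The horizon enters (2) through a single logarithm. The term $\sqrt{dT\log(SA)}$ in (3) is the delay term of a bandit with $SA$ arms. By (4), it never arises on stochastic losses, however small the gap.

## 3 ANALYSIS

We first develop the bounds used in both settings. We then prove (2) and (4), and finally (3).

Call the estimates *correct* if $P$ is plausible and, in the stochastic setting, $|\hat\mu(x)-\mu(x)|\le r(x)$ whenever $N^{\rm obs}(x)>0$. Chernoff's bound, the inequality $H^2\le\mathrm{KL}$, Hoeffding's inequality and a union bound show that they are always correct with probability at least $1-1/T$. We stop the game at the first call of Plan, or before the first Fallback block, that uses incorrect estimates. This changes the regret by at most $1$.

Let $T_1\le T$ be the last round before this stop or the alarm. Rounds $1,\dots,T_1$ split into *segments*. A segment is either a probe or a maximal run of non-probe rounds within one frame and under one call of Plan. Probes and windows that extend past $T$ are completed in thought, with the loss sequence extended.

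### 3.1 Shared Regret Bound

The proofs for this subsection are in Appendix A.1.

**Lemma 2.** *Run a stationary policy $\pi$ from any state, and let $p=p^\pi$.*

*(a) For each $f$ with values in $[0,1]$ there is $h$ with values in $[0,2\tau]$ such that*

$$h(s)=\sum_a\pi(a|s)\big[f(s,a)-\langle p,f\rangle+Ph(s,a)\big].$$

*Hence $|\mathbb E\sum_{t\le\sigma}(f(x_t)-\langle p,f\rangle)|\le2\tau$ for every bounded stopping time $\sigma$.*

*(b) For fixed $b_t\in[-1,1]$, the sum $Z=\sum_{t\le n}b_t(\mathbf 1\{x_t=x\}-p(x))$ satisfies $|\mathbb EZ|\le2\tau$ and $\mathbb EZ^2\le10\tau(np(x)+\tau)$.*

The next lemma says that leaky models cover every true policy, that their errors are controlled by $z$, and that a large $z$ forces real exploration. The models themselves need not mix quickly.

**Lemma 3.** *Suppose $P$ is plausible.*

*(a) For every $\pi$ there is $q\in\mathcal Q$ with $\mathrm{TV}(q,p^\pi)\le2\tau z(q)$.*

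*(b) For $q\in\mathcal Q$ and $f$ with values in $[0,1]$, we have $|\langle q-p_q,f\rangle|\le2\rho(q)\sqrt{\langle q,f\rangle}+\rho(q)^2$. In particular, $\mathrm{TV}(q,p_q)\le3\rho(q)$.*

*(c) If $q\in\mathcal Q$ and $\pi_q$ is run for $m$ rounds from any state, with $\zeta$ held fixed, then*

$$\min\{1,mz(q)/S\}\le C\,\mathbb E\min\Big\{1,\sum_{t\le m}\zeta(x_t)\Big\}+C\,2^{-m/(2\tau)}.$$

For a plan or a witness, let $\delta=\min\{1,\omega+\varepsilon\}$, with the values from step 2 of Plan.

**Lemma 4.** *If a plan or witness $q$ is followed in round $t\le T_1$, then $\langle p_q,\bar c_t\rangle\le\langle p^\pi,\underline c_t\rangle+3\delta$ for every $\pi$. A witness $q$ for $x$ satisfies $p_q(x)\ge q(x)/4$.*

**Lemma 5.** *Mark some plans as they are returned, by any rule that depends only on the history and the instance. Let $\mathcal T$ be the set of non-probe rounds up to $T_1$ that follow a marked plan. Let $J$ be the number of segments they form, and $\delta_t$ the value of $\delta$ in round $t$. For every $\alpha\in[T^{-2},1]$,*

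$$\mathbb E\Big[\sum_{t\in\mathcal T}\delta_t+\tau J\Big]\le C\Big(\alpha\,\mathbb E|\mathcal T|+\frac{\Gamma\log T}{\alpha}\log\frac\Gamma\alpha+Kd\Big).$$

Fix a comparator $\pi$ and let $u=p^\pi$. By mixing, replacing its losses by $\langle u,\ell_t\rangle$ changes the regret by at most $2\tau$. The regret against $u$ up to $T_1$ equals

$$\underbrace{\sum_{t\le T_1}\big(\ell_t(x_t)-\bar c_t(x_t)\big)}_{\rm(I)}+\underbrace{\sum_{t\le T_1}\big(\bar c_t(x_t)-\langle u,\underline c_t\rangle\big)}_{\rm(II)}+\underbrace{\sum_{t\le T_1}\langle u,\underline c_t-\ell_t\rangle}_{\rm(III)}.\tag{5}$$

Term (I) is observable, term (II) is the cost of optimism, and term (III) is what the audits control.

The vectors $\underline c$ and $\bar c$ are constant on a segment. By Lemmas 2(a) and 4, the expected contribution of a segment to (II) is at most $3\delta$ per round, plus $2\tau$. For non-probe segments, apply Lemma 5 with all plans marked and $\alpha=\sqrt{\Gamma/T}$. A probe has $\delta\le2\omega$, so by (1) it contributes $O(K\tau)$. There are at most $K\lceil T/F\rceil\le K+\sqrt{T/\tau}$ probes. In both settings, therefore,

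$$\mathbb E[{\rm(II)}]\le C\big(\sqrt{\Gamma T}\log^2T+Kd\big).\tag{6}$$

### 3.2 Stochastic Setting (Proof of equations (2) and (4))

The following two lemmas are proved in Appendix A.2.

**Lemma 6.** *In the stochastic setting, condition on the history when an audited claim of width $w$ is made. Each of its bettors runs $O(\log T/w)$ probes in expectation, and its wealth falls below $-320\iota$ with probability at most $e^{-\iota}$.*

Call a segment *good* if its policy has gap zero, and *bad* otherwise.

**Lemma 7.** *Under Assumption 2, consider a maximal stretch of consecutive good segments. Given the history at its start, the expected sum of $\mu(x_t)-g^\star$ over the stretch is at most $4\tau$.*

Correct estimates give $\underline c_t\le\mu\le\bar c_t$. By the maximal Azuma–Hoeffding inequality, the test on observed losses fires with probability at most $e^{-2\iota}$. There are at most $2K\log_2T$ bettors, so by Lemma 6 the alarm has probability $O(1/T)$. Rounds after $T_1$ thus contribute $O(1)$. Terms (I) and (III) have nonpositive expectation, so (6) proves (4).

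We turn to (2). By Lemmas 2(a) and 7,

$$\mathcal R_T\le C\tau+\mathbb E\sum_{\text{bad segments}}(\text{length}\times\text{gap}+6\tau).$$

By Lemma 4, the gap of a bad segment lies in $[\Delta,3\delta]$.

*Plans.* Mark the plans with positive gap. Let $W$ be the expected sum of their gaps over $\mathcal T$, so that $W\ge\Delta\mathbb E|\mathcal T|$. Lemma 5 gives

$$W+\tau\mathbb EJ\le3C\Big(\frac{\alpha W}\Delta+\frac{\Gamma\log T}\alpha\log\frac\Gamma\alpha+Kd\Big).$$

Take $\alpha=\Delta/(6C)$. If this is below $T^{-2}$, then (2) is trivial. Otherwise, rearranging bounds $W+\tau\mathbb EJ$ by the right-hand side of (2).

*Probes.* Consider a claim on $x$ whose witness $q$ has positive gap. Then $\Delta\le\text{gap}\le6\omega$. Since $\omega\ge q(x)w(x)$, each probe costs $O(\tau\omega/(q(x)w(x)))$. By Lemma 6 and (1), the expected cost of the whole audit is

$$O\Big(\frac{\tau\omega\log T}{q(x)w(x)^2}\Big)=O\Big(\frac{K\tau\log T}{\omega}\Big)=O\Big(\frac{K\tau\log T}{\Delta}\Big).$$

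Such a claim has $w(x)\ge\Delta/(48K)$ by (1), so there are $O(K\log(K/\Delta))$ of them. Their total cost is also within (2). ∎

### 3.3 Adversarial Setting (Proof of equation (3))

A probe never overestimates in expectation, whatever its visit probabilities are. The proof is in Appendix A.3.

**Lemma 8.** *For fixed losses, any stationary policy and any starting state, a probe of $x$ on an interval $I$ satisfies $\mathbb EY\le\frac1{|I|}\sum_{t\in I}\ell_t(x)$.*

**Lemma 9.** *In the adversarial setting, every pair $x$ satisfies $\mathbb E\sum_{t\le T_1}(\underline c_t(x)-\ell_t(x))\le CF\log^2T$.*

*Proof.* Rounds with $\underline c_t(x)=0$ contribute nothing positive. There are at most $\log_2T$ claims on $x$, and each waits at most $F$ rounds for its audit. It suffices to bound the contribution of one bettor's windows by $CF\iota$.

Let $c$ be the claimed value. Suppose the bettor places $m$ bets, with stakes $k_i$ and windows $I_i$. Let $U_i=Y-c$ if the $i$-th probe is started. Otherwise, let $U_i$ be the average of $\ell_t(x)-c$ over the interval drawn for that probe; for this purpose, slots are drawn for all future frames. In both cases $U_i\ge-3$.

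Given the history when a bet is placed, the probe interval is uniform over a partition of the window into equal intervals. Whether the probe starts is decided before it runs. Lemma 8 therefore gives

$$\mathbb E\sum_{i\le m}\sum_{t\in I_i}(c-\ell_t(x))\le-F\,\mathbb E\sum_{i\le m}k_iU_i .$$

Only the last window can outlast the audit. Removing its excess rounds increases the sum on the left by at most $k_mF$.

Let $G=\sum_{i<m}k_iU_i$ be the wealth when the last bet is placed. No alarm was raised at that time, so $G\ge-320\iota$. Hence

$$k_m-\sum_{i\le m}k_iU_i\le4k_m-G\le4+\frac{\max\{G,0\}}{20}-G\le4+320\iota .$$

The contribution of the bettor is thus at most $F(4+320\iota)$. ∎

**Lemma 10.** *In the adversarial setting, the expected regret of Fallback against $u$ is $O(\sqrt{LT\log K}+\sqrt{\Gamma T}\log T+LSK\log^2T)$.*

This is proved in Appendix A.3. To finish, note that the loss test was passed at the start of the frame containing $T_1$. Hence ${\rm(I)}\le\sqrt{T\iota}+d+F$. Term (II) is bounded by (6). Since $u$ is a fixed distribution, Lemma 9 gives

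$$\mathbb E[{\rm(III)}]\le CK(d+\sqrt{\tau T})\log^2T.$$

We may assume $\tau\log^2T\le T$, as otherwise (3) is trivial. Together with $T\ge\Gamma$, this gives $L\le d+C\sqrt{\tau T}$. We also have $\sqrt{LT\log K}\le\sqrt{dT\log K}+C\sqrt{\Gamma T}\log T$. Adding Lemma 10 to the three terms of (5) proves (3). ∎

## 4 LOWER BOUND

The following standard two-point argument shows that the mixing time, unlike the delay, must multiply the leading terms. It is in the spirit of the construction of Jaksch et al. (2010).

**Proposition 11.** *Let $\tau\ge2$ and $0<\epsilon\le1/4$. There are two MDPs with $S=A=2$ and the same constant loss vector that satisfy Assumptions 1 and 2 with $\Delta\in[\epsilon/4,\epsilon]$, such that every algorithm has, on at least one of them,*

$$\mathcal R_T\ge\frac{\tau}{256\epsilon}\log\frac{16\epsilon^2T}\tau-\tau .$$

*Proof.* The states are $0$ and $1$, and the loss equals the state. After action $a$, the state is redrawn from $\mathrm{Bernoulli}(\beta_a)$ with probability $\theta=2/\tau$, and is otherwise unchanged. Let $\beta_1=1/2$ and $\beta_2=1/2\pm\epsilon$.

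Each step contracts total variation by a factor of at most $1-1/\tau$, which gives Assumption 1. Under every policy, both states have stationary mass at least $1/4$, and the average loss is the stationary mean of $\beta_a$. This gives Assumption 2 and the range of $\Delta$.

Summing $\mathbb Es_{t+1}=(1-\theta)\mathbb Es_t+\theta\,\mathbb E\beta_{a_t}$ over $t$ shows that $\mathcal R_T\ge\epsilon n_\pm-\tau$, where $n_\pm$ is the expected number of plays of the worse action. Only action 2 distinguishes the two MDPs. Each play of it contributes KL divergence at most $(2\theta\epsilon)^2/(\theta/16)=128\epsilon^2/\tau$.

The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$ for every event $E$. Let $E$ be the event that action 2 is played at least $T/2$ times. With $y=128\epsilon^2\max\{n_+,n_-\}/\tau$, we get $n_++n_-\ge\frac T4e^{-y}$. Hence $e^{2y}\ge ye^y\ge16\epsilon^2T/\tau$. ∎

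For large $T$ this gives $\Omega(\tau\log T/\Delta)$, and $\epsilon=\sqrt{\tau/T}$ gives $\Omega(\sqrt{\tau T})$. The delay terms are needed already when $S=1$. For large $T$, the adversarial regret is $\Omega(\sqrt{dT\log A})$ (Cesa-Bianchi et al., 2019). With constant gaps, the first $d$ rounds cost $\Omega(d)$.

## 5 CONCLUSION AND FUTURE WORK

BOBW guarantees with an additive stochastic delay term extend from bandits to mixing MDPs with unknown transitions and no resets. The audits need neither importance weights nor a reset, only a policy that reaches the audited pair cheaply.

The result has several limitations. The powers of $S$ and $A$ are unlikely to be optimal, and the constants are too large for practical use. For $S=1$, the bounds of Anonymous (2027) are sharper in $A$ and adapt to the total delay. We require $T$, $\tau$ and $d$ as inputs, and (2) requires a unique optimum. Finally, the alarm is irreversible, so we obtain no intermediate guarantee for corrupted stochastic losses.

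## REFERENCES

Anonymous. Nearly optimal best-of-both-worlds guarantees for delayed multi-armed bandits. Submitted to *ICLR*, 2027.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.

Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.

Y. Dai, H. Luo, and L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.

C. Dann, C.-Y. Wei, and J. Zimmert. Best of both worlds policy optimization. *ICML*, 2023.

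O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

T. Dick, A. György, and C. Szepesvári. Online learning in Markov decision processes with changing cost sequences. *ICML*, 2014.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

B. Howson, C. Pike-Burke, and S. Filippi. Optimism and delays in episodic reinforcement learning. *AISTATS*, 2023.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. *ICML*, 2020.

T. Jin, L. Huang, and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. *NeurIPS*, 2021.

T. Jin, T. Lancewicki, H. Luo, Y. Mansour, and A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*, 2022.

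P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

G. Neu, A. György, C. Szepesvári, and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 2014.

A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. *NeurIPS*, 2025.

G. Shafer. Testing by betting. *Journal of the Royal Statistical Society A*, 2021.

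M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A DEFERRED PROOFS AND TECHNICAL RESULTS

### A.1 Shared regret bound

Suppose one stationary policy is run from two initial state laws at total variation distance $\chi$. By Assumption 1, the laws of the pair $i$ steps later are within $\chi2^{-\lfloor i/\tau\rfloor}$. These distances sum to at most $2\tau\chi$.

**Proof of Lemma 2.** For (a), the series $h(s)=\sum_{t\ge1}(\mathbb E_sf(x_t)-\langle p,f\rangle)$ converges, solves the equation, and has range at most $2\tau$. Shift it so that its minimum is zero. The process $\sum_{i\le t}(f(x_i)-\langle p,f\rangle)+h(s_{t+1})$ is a martingale, and optional stopping gives the second claim.

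For (b), write $D_t=b_t(\mathbf 1\{x_t=x\}-p(x))$. Mixing gives $|\mathbb E[\sum_{t>i}D_t\mid x_1,\dots,x_i]|\le2\tau$ for all $i\ge0$. The case $i=0$ bounds the mean. Expanding the square,

$$\mathbb EZ^2\le(1+4\tau)\sum_t\mathbb E|D_t|\le5\tau(2np(x)+2\tau).\qquad∎$$

**Proof of Lemma 3.** Let $a,b$ be distributions and let $g$ take values in $[0,R]$. Center $g$ under $a$ and write $b-a=2\sqrt a(\sqrt b-\sqrt a)+(\sqrt b-\sqrt a)^2$. Cauchy–Schwarz gives

$$|\langle a-b,g\rangle|\le2H(a,b)\sqrt{\mathrm{Var}_a\,g}+RH^2(a,b).\tag{7}$$

Since $P$ is plausible, row $x$ of any plausible $P'$ satisfies $H^2(P',P)\le4\zeta(x)$. By convexity, row $x$ of any leaky model satisfies $H^2(\widetilde P,P)\le6\zeta(x)$.

Let $q$ be stationary for $\pi$ in $\widetilde P$. Write $z=z(q)$, $p=p^\pi$, and $q(s)$ for the state marginal. Averaging the equation of Lemma 2(a) over $q$ gives

$$\langle q-p,f\rangle=\sum_xq(x)\,(\widetilde P-P)h(x).\tag{8}$$

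*(a)* Take $P'=P$, and let $q$ be stationary for $\pi$ in the resulting model. Then $|(\widetilde P-P)h|\le2\tau\zeta$, and (8) gives the claim.

*(b)* Put $E=\sum_xq(x)|(\widetilde P-P)h(x)|$ and $\mathcal V=\sum_xq(x)\mathrm{Var}_{\widetilde P(\cdot|x)}h$. By (7) and Cauchy–Schwarz, $E\le2\sqrt{6z\mathcal V}+12\tau z$.

Let $\tilde h(s)=\sum_a\pi(a|s)\widetilde Ph(s,a)$. Stationarity, Jensen's inequality and the equation for $h$ give

$$\mathcal V\le\sum_sq(s)\big(h(s)^2-\tilde h(s)^2\big)\le4\tau\sum_sq(s)\big(h(s)-\tilde h(s)\big)_+\le4\tau(\langle q,f\rangle+E).$$

Therefore

$$E\le10\sqrt{\tau z\langle q,f\rangle}+10\sqrt{\tau zE}+12\tau z.$$

Since $10\sqrt{\tau zE}\le E/2+50\tau z$, we get $E\le20\sqrt{\tau z\langle q,f\rangle}+124\tau z$. By (8), this proves the first claim. The second follows when $\rho(q)\le1$ and is trivial otherwise.

*(c)* Let $V(s)$ be the expected number of rounds up to and including the first leak, when $\pi$ is run in the model from $s$. It is finite because $\zeta>0$, and it satisfies

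$$V(s)=1+\sum_a\pi(a|s)(1-\zeta(s,a))P'V(s,a).$$

Averaging over $q$ and using stationarity gives $\frac zS\sum_sV(s)=1$. Hence $1\le V\le R:=S/z$.

Let $\psi(y)=y-y^2/(4R)$. On $[0,R]$ it is concave, with slope in $[1/2,1]$. Fix a pair and write $\mathcal W$ for the variance of $V$ under its row of $P$. By (7),

$$PV\le P'V+4\sqrt{\zeta\mathcal W}+4\zeta R\le(1-\zeta)P'V+\frac{\mathcal W}{4R}+21\zeta R .$$

Since $P(\psi\circ V)=\psi(PV)-\mathcal W/(4R)$, the variance cancels:

$$P(\psi\circ V)\le\psi\big((1-\zeta)P'V\big)+21\zeta R.$$

Average over the action and use Jensen's inequality. In the true MDP,

$$\mathbb E\big[\psi(V(s_{t+1}))-21R\zeta(x_t)\,\big|\,s_t\big]\le\psi(V(s_t)-1)\le\psi(V(s_t))-\tfrac12 .$$

Let $\sigma$ be the first time at which $\sum_{t\le\sigma}\zeta(x_t)\ge1$. This time is bounded, and the sum is then at most $2$. Optional stopping gives $\mathbb E\sigma\le86R$, so $\mathbb P(\sigma\le172R)\ge1/2$.

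Now start the true chain in stationarity. Cover the first $172R$ rounds by at most $1+344R/m$ intervals of length $\lceil m/2\rceil$. The function $\min\{1,\cdot\}$ is subadditive, so

$$\mathbb E\min\Big\{1,\sum_{t\le\lceil m/2\rceil}\zeta(x_t)\Big\}\ge\frac{1}{2(1+344R/m)}\ge\frac{\min\{1,m/R\}}{690}.$$

From an arbitrary state, the first $\lfloor m/2\rfloor$ rounds bring the chain within $2\cdot2^{-m/(2\tau)}$ of stationarity. Applying the last display to the remaining rounds proves (c). ∎

**Proof of Lemma 4.** The first claim is trivial if $\delta=1$, so assume $\delta<1$. Then $\rho=\rho(q)<1$. The algorithm maintains $\underline c,\bar c\in[0,1]^K$ and $\bar c-\underline c\le3w$. At the moment $q$ is computed, Lemma 3(b), the optimality of $q$ and Lemma 3(a) give

$$\langle p_q,\bar c\rangle\le\langle q,\underline c\rangle+3\omega+3\rho\le\langle p^\pi,\underline c\rangle+3\omega+3\rho+2\tau z(q)\le\langle p^\pi,\underline c\rangle+3\delta .$$

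Afterwards $\bar c$ only decreases and $\underline c$ only increases, so the inequality persists.

A witness has $1\ge\omega>7\sqrt K\rho$. By step 3 of Plan, $q(x)\ge\omega/(4K)\ge\omega^2/(4K)\ge12\rho^2$. Lemma 3(b) then gives $p_q(x)\ge q(x)/2-3\rho^2\ge q(x)/4$. ∎

**Counting bounds.** The rounded counts change $O(K\log T)$ times, so Plan is called $O(K\log T)$ times. After $i$ visits to $x$, we have $N(x)\ge i/2$ and $N^{\rm obs}(x)\ge(i-d)/2$. Let $\zeta_t,r_t$ denote the values at the start of round $t$. Summing over the visits to each pair shows that every set $\mathcal T$ of rounds satisfies

$$\sum_{t\in\mathcal T}\zeta_t(x_t)\le CKS\iota\log\Big(2+\frac{|\mathcal T|}\iota\Big),\qquad\sum_{t\in\mathcal T}r_t(x_t)\le K(d+1)+C\sqrt{K\iota|\mathcal T|}.\tag{9}$$

**Proof of Lemma 5.** Put $\nu=\mathbb E|\mathcal T|$. In non-probe rounds, the current $\zeta$ and $r$ are those used by the plan. Step 2 of Plan and Lemma 3(b) give

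$$\delta\le C\Big(\min\{1,\sqrt K\rho(q)\}+K\sqrt{\tau/T}+\langle p_q,r\rangle\Big).\tag{10}$$

*Number of segments.* A plan has at most $K+1$ segments in any frame. It meets at most two frames that it does not cover. Each frame covered by a marked plan adds at least $F/2$ rounds to $\mathcal T$. Since $F\ge2K\sqrt{\tau T}$,

$$\mathbb EJ\le C\big(K^2\log T+\sqrt{\nu/\tau}\big).\tag{11}$$

*Last two terms of (10).* By Lemma 2(a) and (9), their expected sum over $\mathcal T$ is at most

$$K\sqrt{\tau\nu}+2\tau\mathbb EJ+K(d+1)+C\sqrt{K\iota\nu}.\tag{12}$$

*First term of (10).* Let $\lambda=\log_2(2K/\alpha)$ and $m=\lceil4\tau\lambda\rceil$. Cut each marked segment, from its start, into pieces of $m$ rounds, the last possibly shorter. There are at most $|\mathcal T|/m+J$ pieces.

Discard a piece if, at its start, fewer than $m$ rounds remain before the end of the frame, the horizon or a scheduled probe. This is decided by the history. A discarded piece is the last in its segment, so the discarded pieces contribute at most $mJ$.

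Every other piece lasts $m$ rounds unless a call of Plan interrupts it. Continue its policy in thought for $m$ rounds and apply Lemma 3(c). Conditionally on the history at its start,

$$\min\{1,mz(q)/S\}\le C\,\mathbb E\Big[\sum_{t\in\text{piece}}\zeta(x_t)+\mathbf 1\{\text{interrupted}\}\Big]+C\frac{\alpha^2}{K^2}.$$

Using $\min\{1,y\}\le\alpha+\min\{1,y^2/\alpha\}$ and $m\le CK\tau/\alpha$, the piece contributes at most

$$m\min\{1,\sqrt K\rho(q)\}\le m\alpha+\frac{CKS\tau}\alpha\min\{1,mz(q)/S\}.$$

Sum over the pieces and use (9). There are $O(K\log T)$ interruptions, and the error term costs at most $Cm\alpha$ per piece. The first term of (10) therefore has expected total at most

$$C\Big(\alpha\nu+m\mathbb EJ+\frac{\Gamma\iota}\alpha\log(2+\nu/\iota)\Big).\tag{13}$$

*Collecting terms.* Since $2+y\le(1+y\alpha^2/\Gamma)(2+\Gamma/\alpha^2)$ for $y\ge0$,

$$\frac{\Gamma\iota}\alpha\log(2+\nu/\iota)\le\alpha\nu+\frac{\Gamma\iota}\alpha\log(2+\Gamma/\alpha^2).$$

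Substitute (11) into (12) and (13), and bound each square root using $\sqrt{y\nu}\le\alpha\nu+y/\alpha$. As $\lambda\le C\min\{\log T,\log(\Gamma/\alpha)\}$, all remaining terms are of the stated order. ∎

### A.2 Stochastic setting

**Proof of Lemma 6.** Let the claim be on $x$, with value $c>0$ and width $w\le1/2$. The value $c$ equals an estimate of $\mu(x)$ accurate to within some $w'\ge w$, minus $2w'$. It is also at least the current $\hat\mu(x)-2w$. Hence $w\le\mu(x)-c\le3w$. By Lemma 4, $\bar M:=np_q(x)\ge C_0\tau/(4w)$.

Condition on the history at the start of a probe, and let $b=128\tau/(M+64\tau)\le2$. Lemma 2(b) and Chebyshev's inequality give $\mathbb P(M<\bar M/2)\le80\tau/\bar M$. Thus $\mathbb Eb\le416\tau/\bar M\le w/12$.

The losses during the probe are independent of its trajectory, and $1/\max\{M,1\}\le b$. Therefore $|\mathbb EY-\mu(x)|\le2\mathbb Eb$ and $\mathbb E(Y-\mu(x))^2\le6\mathbb Eb$. The payoff $U=Y-c\in[-3,1]$ then satisfies

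$$\mathbb EU\ge w/2,\qquad\mathbb EU^2\le w+18w^2\le10w .$$

Let $\kappa(G)=\max\{1,G/80\}$ and $\phi(G)=\int_0^Gdy/\kappa(y)$. Put $D=\phi(G+kU)-\phi(G)$ and $\gamma=k/\kappa(G)\in[1/2,1]$. The function $\kappa$ is $1/80$-Lipschitz, so it is at least $\kappa(G)/2$ between $G$ and $G+kU$. Integrating gives

$$|D-\gamma U|\le\gamma^2U^2/80,\qquad|D|\le2|U|.$$

Hence $\mathbb ED\ge w/8$ and $\mathbb ED^2\le40w$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-D/320}\le1$.

Along the bettor's probes, $e^{-\phi(G)/320}$ is therefore a nonnegative supermartingale starting at $1$. As $\phi(G)=G$ for $G\le0$, Ville's maximal inequality bounds the probability of ruin by $e^{-\iota}$.

Before its last bet, the bettor has staked at most $T$ frames. Since $U\le1$, its wealth never exceeds $2T$. By optional stopping, its expected number of probes is at most $8\phi(2T)/w=O(\log T/w)$. ∎

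**Proof of Lemma 7.** Let $\mathcal S^\star$ be the set of states with positive mass under the optimal stationary distribution. By Assumption 2, all deterministic policies with gap zero take the same actions on $\mathcal S^\star$. These actions never leave $\mathcal S^\star$.

We first show that every rule for choosing actions reaches $\mathcal S^\star$ within $2\tau$ steps in expectation. Take a deterministic stationary policy and replace its actions on $\mathcal S^\star$ by the optimal ones. This does not change its hitting time. By mixing, it is outside $\mathcal S^\star$ after $i$ steps with probability at most $2^{-\lfloor i/\tau\rfloor}$, so its expected hitting time is at most $2\tau$.

Among these policies, choose one whose expected hitting times $V(s)$ have the largest sum. Then $V(s)\ge1+PV(s,a)$ for all $s\notin\mathcal S^\star$ and all $a$, since otherwise a policy improvement step would increase the sum. Optional stopping now gives the bound $2\tau$ for every rule.

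The part of the stretch before $\mathcal S^\star$ is reached thus costs at most $2\tau$. The rest is a trajectory of a single optimal policy, and costs at most $2\tau$ by Lemma 2(a). ∎

### A.3 Adversarial setting

**Proof of Lemma 8.** Let $\bar\ell$ be the average of $\ell_t(x)$ over $I$. Let $p$ be the stationary distribution of the policy, $\bar M=|I|p(x)$, and $D=\hat y-\bar\ell\in[-1,1]$. Lemma 2(b) gives $\mathbb EM\le\bar M+2\tau$. By Jensen's inequality, it suffices to show that

$$\mathbb ED\le\frac{128\tau}{\bar M+66\tau}.$$

This is trivial if $\bar M\le62\tau$. Otherwise, define

$$Z_1=\sum_{t\in I}(\ell_t(x)-\bar\ell)(\mathbf 1\{x_t=x\}-p(x)),\qquad Z_2=M-\bar M .$$

We have $Z_1=DM$, also when $M=0$, so $D\bar M=Z_1-DZ_2$. By Lemma 2(b), $|\mathbb EZ_1|\le2\tau$ and $\mathbb EZ_i^2\le20\tau\bar M$ for $i=1,2$.

The identity and $|D|\le1$ first give $\mathbb ED^2\le80\tau/\bar M$. Taking expectations in the identity and applying Cauchy–Schwarz then gives $\bar M\,\mathbb ED\le2\tau+40\tau$. Finally, $42\tau/\bar M\le128\tau/(\bar M+66\tau)$ because $\bar M>62\tau$. ∎

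**Proof of Lemma 10.** Let $\mathbb E_j$ and $\mathbb P_j$ condition on the history when block $j$ is decided. Let $b\le T/L$ be the number of complete blocks before the game stops. The event $\{j\le b\}$ is known when block $j$ is decided. An incomplete block costs at most $L$. Write $\bar\ell_j$ for the average loss vector of block $j$, and set

$$p_j=p_{q_j},\qquad H_j=H(v_j,v_{j-1}),\qquad\epsilon_j=\min\{1,\sqrt K\rho_j\},\qquad\epsilon_0=1 .$$

*Bias.* Lemma 3(b) and the constraint on $v_j$ give $\mathrm{TV}(v_j,p_j)\le4\rho_j$. For $j>1$, the previous policy runs for $B$ more rounds after the decision. The first state of block $j$ is thus within $1/T$ of the state marginal of $p_{j-1}$, and hence within $\chi_j$ of that of $p_j$. Mixing and Lemma 3(b) give

$$\frac1L\sum_{t\in\text{block }j}|\mathbb P_j(x_t=x)-v_j(x)|\le\xi_j(x),\qquad p_j(x)\le v_j(x)+\xi_j(x).$$

Consequently, in every coordinate,

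$$\hat\ell_j\ge-1,\qquad0\le\bar\ell_j-\mathbb E_j\hat\ell_j\le\frac{3\xi_j}{v_j+\xi_j}.$$

The expected regret in block $j$ is therefore at most

$$L\,\mathbb E_j\langle v_j-u,\hat\ell_j\rangle+4L\min\{1,\|\xi_j\|_1\}.$$

Since $L\ge K\tau$, we have $\min\{1,\|\xi_j\|_1\}\le C(H_j+\epsilon_j+\epsilon_{j-1}+1/T)$.

*Second moment.* Let $M(x)$ count the visits to $x$ in block $j$. Conditioning on each visit and using mixing,

$$\mathbb E_jM(x)^2\le\mathbb E_jM(x)\cdot\big(2Lp_j(x)+5\tau\big),\qquad\mathbb E_jM(x)\le L(v_j(x)+\xi_j(x)).$$

Also $0\le\hat\ell_j+1\le1+M/(L(v_j+\xi_j))$. Hence $Z_j=\big(\sum_xv_j(x)(\hat\ell_j(x)+1)^2\big)^{1/2}$ satisfies $\mathbb E_jZ_j^2\le6+10K\tau/L\le16$.

*Mirror descent.* The feasible set for $v$ is convex. It contains $u$ by Lemma 3(a), and it contains a point of full support because $z>0$. For the analysis only, define $v_{b+1}$ and $v_{b+2}$ by the same update over all distributions. First-order optimality and $\mathrm{KL}\ge H^2$ give, for $-1\le j\le b$,

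$$\eta\langle v_{j+2}-u,\hat\ell_j\rangle\le\mathrm{KL}(u,v_{j+1})-\mathrm{KL}(u,v_{j+2})-H_{j+2}^2 .$$

Since $y-y'\le2\sqrt y(\sqrt y-\sqrt{y'})$ and $\hat\ell_j+1\ge0$,

$$\langle v_j-v_{j+2},\hat\ell_j\rangle=\langle v_j-v_{j+2},\hat\ell_j+1\rangle\le2Z_j(H_{j+1}+H_{j+2}).$$

Sum these inequalities. Absorb every term linear in $H_i$ using $yH_i-H_i^2/\eta\le\eta y^2/4$. This yields

$$L\,\mathbb E\sum_{j\le b}\big(\langle v_j-u,\hat\ell_j\rangle+CH_j\big)\le\frac{L\log K}\eta+C\eta T\le C\sqrt{LT\log K}.$$

*Model error.* Let $y_j=\min\{1,Lz(q_j)/S\}$, and apply Lemma 3(c) to each block, noting that $2^{-L/(2\tau)}\le1/T$. The vector $\zeta$ used for a block stays current unless a count changes between its decision and its end. This happens for $O(K\log T)$ blocks. By (9), $\mathbb E\sum_{j\le b}y_j\le CKS\log^2T$.

Considering the cases $y_j=1$ and $y_j<1$ separately shows that $L\epsilon_j\le Ly_j+12\sqrt{LKS\tau y_j}$. By Cauchy–Schwarz,

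$$L\,\mathbb E\sum_{j\le b}\epsilon_j\le C\big(LKS\log^2T+\sqrt{\Gamma T}\log T\big).$$

Substituting the mirror descent and model error bounds into the bound on the regret per block proves the lemma. ∎
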